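# Rich Limits of Shallow and Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the measurements commute, gradient flow on a matrix factorization passes from Frobenius norm to nuclear norm minimization as the initialization shrinks. For general measurements this description fails. Starting from the analysis of Woodworth et al. [1], we ask whether *any* architecture has this implicit bias, and show that the cost depends exponentially on **depth**. Consider a randomly initialized depth-2 linear network, with arbitrary weight sharing, whose rich limit minimizes the nuclear norm of $n\times n$ matrices within a factor $1+\epsilon$. We prove that it has $\exp(\Omega(\min\{n,\epsilon^{-1/3}\}))$ parameters. For small $\epsilon$ the optimal number is $\epsilon^{-\Theta(n)}$, and a diagonal network attains it. In contrast, we construct a deep linear network of size $\mathrm{poly}(n/\epsilon)$ that achieves the same guarantee on every dataset from i.i.d. Gaussian initialization. From the all-ones initialization, it follows an explicit family of spectral regularizers at every scale. The construction applies to any norm with an efficient polynomial description.

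## 1 Introduction

The inductive bias of an overparametrized model depends on the scale of its initialization. Woodworth et al. [1] computed this dependence exactly for diagonal linear networks. Gradient flow selects the interpolant minimizing a function $Q_\alpha$, which behaves like the $\ell_2$ norm for large $\alpha$ (the "kernel regime") and like the $\ell_1$ norm for small $\alpha$ (the "rich limit"). For wide matrix factorizations with commuting measurements they obtained the same transition on the singular values, and they suggested that it might extend to non-commuting measurements. They also found that added depth speeds up the transition but leaves the rich limit unchanged.

Later work showed that matrix factorization does not minimize the nuclear norm on all datasets [2, 3], refuting a conjecture of Gunasekar et al. [4]. These counterexamples concern particular architectures. They leave open the possibility that a different pattern of connections or shared weights would succeed.

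So is there a network of reasonable size on which plain gradient flow, from a small random initialization, solves nuclear norm minimization? And is depth really irrelevant to the rich limit?

**Our Contributions.** In Section 4 we treat all depth-2 linear networks at once. We show that (a) approximating the nuclear norm in the rich limit takes exponentially many parameters, even on datasets with two examples; and (b) at high accuracy, a diagonal network is optimal up to a constant in the exponent. In Section 5 we construct a deep linear network of polynomial size and describe its whole kernel-to-rich transition for *arbitrary* measurements. In Section 6 we show that polynomial width gives this network the desired rich limit from random initialization. Together these results give an exponential separation between shallow and deep networks. It concerns only implicit bias, since both kinds of network represent every matrix.

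## 2 Setup and preliminaries

A *linear network of depth $D$* is a map $F:\mathbb R^p\to\mathbb R^d$ of the form
$$F(w)=W_D(w)\cdots W_1(w),$$
where the entries of each matrix $W_l$ are linear forms in $w$, and $W_1$ is a column. Its *size* is the maximum of $p$, $D$ and the dimensions of the layers. Diagonal, convolutional and fully connected linear networks are examples, as are matrix factorizations. Every homogeneous quadratic map is a depth-2 network. If affine entries are allowed, we call the product a *program*.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $F_x(w)=\langle x,F(w)\rangle$. A *dataset* is a pair $(X,y)$ with $X\in\mathbb R^{N\times d}$ and $0\ne y\in\operatorname{range}X$. Gradient flow on $L(w)=\frac12|XF(w)-y|^2$ is
$$\dot w=\nabla F_\nu(w),\qquad \nu=X^\top(y-XF(w)),\qquad w(0)=\alpha w_0 .$$
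We call $\alpha$ the scale and $w_0$ the shape, and denote the limiting predictor by $\beta^\infty_\alpha$.

For a norm $R$, the pair $(F,w_0)$ is **$\epsilon$-accurate for $R$** on a dataset if, for all small $\alpha$, the predictor converges to an interpolant, and
$$\limsup_{\alpha\to0}R(\beta_\alpha^\infty)\le(1+\epsilon)\min_{X\beta=y}R(\beta).$$

## 3 Known Routes to the Nuclear Norm

Matrix factorization minimizes the nuclear norm for commuting measurements [1, 4, 5], and it recovers low-rank matrices under restricted isometry conditions [6]. For unrestricted measurements one can change the algorithm: mirror descent with the spectral version of $Q_\alpha$ always finds the minimizer of that function [7].

One can also change the parametrization. Chou et al. [8] design coordinatewise reparametrizations with prescribed implicit biases. The positive result closest to ours is by Li et al. [9], who use Nash's embedding theorem to realize any mirror flow as a gradient flow on an embedded manifold. We borrow their idea of embedding the mirror geometry. Their parametrization need not be polynomial or homogeneous, comes with no bound on the cost of evaluating it, and must be initialized on the manifold. We also use the observation that a mirror flow is only needed up to a change of time [10, 11].

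Dai et al. [12] ask which regularizers a linear network can induce through *explicit* $\ell_2$ regularization. We study the implicit version of their question, with attention to size. We know of no earlier size lower bound for the rich limit that holds over all depth-2 architectures.

## 4 Depth-2 Models

At depth 2 we have $F_x(w)=\langle w,A_xw\rangle$, where $A_x$ is symmetric and linear in $x$. Call $w_0$ *regular* if, for almost every $x$, it is not orthogonal to the top eigenspace of $A_x$. By Fubini's theorem, a shape drawn from any density is almost surely regular. The initialization in [1] whose lifted matrix is a multiple of the identity is also regular.

The following theorem is proven in Appendix A.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $n\ge3$ and $0<\epsilon\le1$. Let $F:\mathbb R^p\to\mathbb R^{n\times n}$ have depth 2 and let $w_0$ be regular. If $(F,w_0)$ is $\epsilon$-accurate for the nuclear norm on almost every dataset with $N\le2$, then*
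$$p\ge\frac14\Big(\frac{c}{j^3\epsilon}\Big)^{j/6}\qquad\text{for every integer }1\le j\le n-2.$$
*Conversely, some depth-2 network with $p\le(C/\epsilon)^n$ is $\epsilon$-accurate on every dataset, for every $w_0$ with no zero entries.*

Choosing $j$ of order $\min\{n,\epsilon^{-1/3}\}$ gives $p\ge\frac14\exp(c'\min\{n,\epsilon^{-1/3}\})$. For $\epsilon\le c^2n^{-6}$, choosing $j=n-2$ gives $p\ge\frac14\epsilon^{-(n-2)/12}$. In that range the optimal number of parameters is therefore $\epsilon^{-\Theta(n)}$. The network attaining it is diagonal, over a dictionary of rank-one matrices.

**A General Approach for Lower Bounds.** After fitting one example, the parameters lie at a top eigenvector of $A_x$. We add a second example with very small weight. As its label varies, the parameters reached by gradient flow trace a smooth curve, whereas the minimum nuclear norm solution turns a corner. The curve can follow the corner only if the relevant gradients nearly vanish. This forces the parameters to be an approximate *joint* eigenvector of many matrices $A_x$. Exponentially many well-separated joint eigenvalues are needed, and we show that they cannot fit in a space of low dimension.

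**The Intermediate Regime.** Suppose a depth-2 network minimized the spectral $Q_\mu$ of [1] within a factor $1+\epsilon$ on all datasets, at just one scale. Multiplying the labels by $t$ is equivalent to dividing $\alpha$ by $\sqrt t$, and $Q_\mu(t\beta)/(t\log t)\to\|\beta\|_*$. The network would therefore be $\epsilon$-accurate for the nuclear norm. So the proposed extension to non-commuting measurements is subject to the same lower bound, whatever depth-2 architecture is used.

**Explicit Regularization.** Minimizing $|U|^2+|V|^2$ over interpolating factorizations $UV^\top$ gives exactly the minimum nuclear norm, with $2n^2$ parameters [13]. At depth 2, obtaining this bias implicitly is thus exponentially more expensive than imposing it explicitly.

## 5 Higher Order Models

Our construction works for a general class of norms. Let $\Lambda\ge\max\{d,2\}$. A *$\Lambda$-description* of a norm $R$ on $\mathbb R^d$ is an even polynomial $P$, with $P(0)=0$, such that:

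- $\{P\le1\}$ is the unit ball of the dual norm $R^*$;
- $P$ has a program of size at most $\Lambda$;
- $\nabla^2P\succeq I/\Lambda$ everywhere, and the $j$th derivative of $P$ has norm at most $\Lambda^j$ on $\{P\le1\}$, for every $j\ge1$.

For the nuclear norm, take
$$P(Z)=\operatorname{tr}\big[(ZZ^\top)^k\big]+\frac{|Z|^2}{2n},\qquad k=\lceil\epsilon^{-1}\log 2n\rceil. \tag{1}$$
The set $\{P\le1\}$ lies between the operator norm balls of radii $(2n)^{-1/2k}$ and $1$. Hence $P$ describes a norm with $R\le\|\cdot\|_*\le e^{\epsilon/2}R$, and $\Lambda=\mathrm{poly}(n/\epsilon)$. The group lasso norm is handled in the same way by $\sum_g|z_g|^{2k}+|z|^2/2d$.

Let $h$ be the norm on $\mathbb R^{d+1}$ with unit ball $\{(z,a):P(z)+a^2\le1\}$, and define
$$Q(\beta)=\max_z\ \langle z,\beta\rangle-\tfrac12\big(h(z,1)^2-1\big).$$
In Appendix B we prove:

**Theorem 2.** *For every $\Lambda$-description and $0<\epsilon\le1$, there is a linear network of size $\mathrm{poly}(\Lambda/\epsilon)$, with depth $D$ and $F(\mathbf 1)=0$, that has the following property. For every dataset and every $0<\alpha<\infty$, gradient flow from $\alpha\mathbf 1$ converges to an interpolant, and*
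$$|\beta_\alpha^\infty-\beta_\alpha^Q|\le\epsilon|\beta_\alpha^Q|,\qquad\text{where}\quad\beta_\alpha^Q=\arg\min_{X\beta=y}Q(\beta/\alpha^D).$$

No assumption is made on the number of examples, their conditioning, or whether they commute.

The function $Q$ interpolates between the two regimes. Near zero, $h(z,1)^2=1+\frac12\langle z,\nabla^2P(0)z\rangle+O(|z|^4)$, so
$$Q(\beta)=\langle\beta,\nabla^2P(0)^{-1}\beta\rangle+O(|\beta|^4).$$
Large $\alpha$ therefore gives a Hilbert norm. At the other extreme, $R^*(z)\le h(z,1)\le R^*(z)+1$ gives $\frac12(R-1)_+^2\le Q\le\frac12(R^2+1)$, and hence
$$R(\beta^Q_\alpha)\le\min_{X\beta=y}R(\beta)+2\alpha^D .$$
For the choice (1), $Q$ depends only on the singular values. It runs from the Frobenius norm to an approximation of the nuclear norm.

## 6 The Effect of Width

Theorem 2 uses a particular shape, while Theorem 1 covers random shapes. To compare them we widen the deep network, replacing each parameter by a block of parameters. The block norms concentrate at initialization, and the remaining fluctuation is damped while the flow leaves the origin. Appendix C proves:

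**Theorem 3.** *The network in Theorem 2 can be chosen, still with size $\mathrm{poly}(\Lambda/\epsilon)$, so that the following also holds. With probability at least $1-e^{-\Lambda}$ over $w_0\sim\mathcal N(0,I)$, the pair $(F,w_0)$ is $\epsilon$-accurate for $R$ on every dataset simultaneously.*

Combining Theorems 1 and 3 with (1) gives the separation.

**Corollary 4.** *Under i.i.d. Gaussian initialization, a rich limit that minimizes the nuclear norm within $1+n^{-3}$ on all datasets requires $e^{\Omega(n)}$ parameters at depth 2. A deep linear network of size $\mathrm{poly}(n)$ has such a rich limit with probability at least $1-e^{-n}$.*

Replicating units gives no such benefit at depth 2. If the network is a sum of identical units, the lower bound of Theorem 1 applies to the number of parameters in a *single* unit (Appendix A).

**Conclusion.** Among diagonal networks, depth does not affect the rich limit. Among all linear networks of polynomial size, it changes which rich limits are available. Our network has polynomial depth and extensive weight sharing, and we do not propose it for practical use. We leave open whether constant depth suffices, and whether non-regular shapes can evade Theorem 1.

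## References

[1] B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. COLT 2020.

[2] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS 2020.

[3] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR 2021.

[4] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS 2017.

[5] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS 2019.

[6] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT 2018.

[7] F. Wu, P. Rebeschini. Implicit regularization in matrix sensing via mirror descent. NeurIPS 2021.

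[8] H.-H. Chou, J. Maly, D. Stöger. How to induce regularization in linear models: a guide to reparametrizing gradient flow. arXiv:2308.04921.

[9] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS 2022.

[10] S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML 2021.

[11] C. Vega, C. Molinari, L. Rosasco, S. Villa. Optimization by reparametrization: time-warped mirror flows with singular geometry. arXiv:2610.07040.

[12] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS 2021.

[13] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. NeurIPS 2004.

[14] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Comm. Math. Phys., 1981.

[15] M. Mahajan, V. Vinay. Determinant: combinatorics, algorithms, and complexity. Chicago J. Theoret. Comput. Sci., 1997.

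[16] J. Nash. $C^1$ isometric imbeddings. Ann. of Math., 1954.

[17] D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. Bull. London Math. Soc., 2006.

## A Proof of Theorem 1

### A.1 One example

Let $\lambda(x)$ be the largest eigenvalue of $A_x$, a convex function of $x$. Call $x\neq0$ *good* if:

- $w_0$ is not orthogonal to the top eigenspace of $A_x$;
- $\lambda$ is differentiable at $x$;
- the model is $\epsilon$-accurate on $\{(x,1)\}$, and on $\{(x,1),(x',0)\}$ for almost every $x'$.

Multiplying $X$ and $y$ on the left by a nonzero multiple of an orthogonal matrix only rescales time. The labels can therefore be normalized to $(1)$ or $(1,0)$, and Fubini's theorem shows that almost every $x$ is good.

Fix a good $x$. On $\{(x,1)\}$, for small $\alpha$, the trajectory is $e^{\tau A_x}\alpha w_0$, followed until $F_x=1$. Interpolation forces $\lambda(x)>0$. As $\alpha\to0$, the endpoint tends to a top eigenvector $w_x$ with $|w_x|^2=1/\lambda(x)$.

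For any unit top eigenvector $u$, the matrix $F(u)$ is a subgradient of $\lambda$ at $x$. Thus $F(w_x)=\nabla\lambda(x)/\lambda(x)$, and accuracy gives
$$\|\nabla\lambda(x)\|_*\le(1+\epsilon)\lambda(x)/\|x\| .$$
This holds almost everywhere. So for each $t>0$, the function $\log(\lambda+t)$ is 2-Lipschitz along paths in the sphere $\|x\|=1$. Any two points of that sphere are joined by a path of length at most 4, because the unit circle of a normed plane has length at most 8.

Rescaling $F$ only rescales $\alpha$ and time. Normalizing $\max_{\|x\|=1}\lambda(x)=1$, we obtain
$$e^{-8}\|x\|\le\lambda(x)\le\|A_x\|\le\|x\|. \tag{2}$$

Call $(x,w)$ a *state* if $x\ne0$ and it is a limit of pairs $(x_i,w_{x_i})$ with $x_i$ good. By (2), every $x\ne0$ has a state. Every state satisfies
$$A_xw=\lambda(x)w,\qquad F_x(w)=1,\qquad\|F(w)\|_*\le(1+\epsilon)/\|x\|.$$

### A.2 Two examples

**Lemma 5.** *Let $(x,w)$ be a state, and suppose $F_v(w)=0$ and $\nabla F_v(w)\ne0$. Where $\nabla F_x$ and $\nabla F_v$ are independent, define*
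$$Z=\Pi\nabla F_v/|\Pi\nabla F_v|^2,$$
*where $\Pi$ is the projection orthogonal to $\nabla F_x$. Let $\gamma$ be the integral curve of $Z$ with $\gamma(0)=w$. For every $\eta$ in its domain, $F(\gamma(\eta))$ satisfies*
$$\langle x,\beta\rangle=1,\qquad\langle v,\beta\rangle=\eta,$$
*and has nuclear norm at most $1+\epsilon$ times the minimum under these constraints.*

*Proof.* The two gradients are orthogonal at $w$, so $\gamma$ exists near $0$. The constraints follow from the definition of $Z$.

Put $\tilde v=v-\eta x$. Both $\gamma(\eta)$ and the constrained minimum depend continuously on $(x,w,v,\eta)$. It therefore suffices to treat good $x$, with $w=w_x$, and almost every $\tilde v$. We may thus assume accuracy on
$$\{(x,1),(\sqrt\kappa\,\tilde v,0)\}$$
along a sequence $\kappa\to0$. All these datasets impose the stated constraints. With $e=1-F_x$ and $f=F_{\tilde v}$, the flow is
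$$\dot w=e\nabla F_x-\kappa f\nabla F_{\tilde v}.$$
The constants below do not depend on $\kappa$ or $\alpha$.

*First phase.* Fix a small $\theta>0$. While $e\ge\theta$, the time change $d\tau=2e\,dt$ gives $w'=A_xw+O(\kappa|w|^3/\theta)$. Set $w^\circ=e^{\tau A_x}\alpha w_0$ and $m=\alpha|w_0|e^{\lambda(x)\tau}$. As long as also $|w|\le2m$, variation of constants yields
$$|w-w^\circ|=O(\kappa m^3/\theta).$$
Since $x$ is good, $m$ stays bounded until $F_x(w^\circ)=1-2\theta$. For small $\kappa$ the estimate therefore persists until that time, at which $w^\circ\to\sqrt{1-2\theta}\,w_x$ as $\alpha\to0$.

Let $\theta\to0$ slowly with $\kappa$, and choose $\alpha=\alpha(\kappa)$ sufficiently small. The trajectory then passes within $o(1)$ of $w_x$. Restart time at that point.

*Second phase.* Work in a compact neighborhood of the arc of $\gamma$ from $0$ to $\eta$, on which the two gradients are independent. Put
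$$a=|\nabla F_x|^2,\qquad b=\langle\nabla F_x,\nabla F_{\tilde v}\rangle,\qquad g=\tfrac{d}{dt}F_x=ae-\kappa bf.$$
Both $|e|$ and $|\dot w|$ are $O(|g|+\kappa|f|)$. Differentiating gives
$$\dot f=\frac ba\,g-\kappa|\Pi\nabla F_v|^2f,\qquad \dot g=-ag+O\big((|g|+\kappa)(|g|+\kappa|f|)\big).$$
Since $g(0)=o(1)$, the quantity $g$ stays small, and
$$\tfrac d{dt}|g|\le-c|g|+C\kappa^2|f|,\qquad\tfrac d{dt}|f|\le-c\kappa|f|+C|g|.$$
Integrating these inequalities gives $\int|g|=o(1)$ and $\kappa\int|f|=O(1)$, and hence $\int|\dot f|=O(1)$. The equation for $\dot f$ also keeps $f$ within $o(1)$ of the interval between $-\eta$ and $0$.

Since $\dot w$ lies in the span of the two gradients, $\dot w=Z(w)\dot f+O(|g|)$. Grönwall's inequality now gives
$$|w-\gamma(\eta+f)|=o(1)$$
uniformly in time. In particular the flow never leaves the neighborhood. It has finite length and $f\to0$, so its limit is $\gamma(\eta)+o(1)$. Accuracy gives the claim as $\kappa\to0$. ∎

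### A.3 The corner

For $b\in\mathbb R^{n-1}$ and $s\in\mathbb R$, let $M(b,s)$ be the matrix with first row $(b,0)$, entry $s$ in position $(2,n)$, and zeros elsewhere. Then
$$\|M(b,s)\|=\max\{|b|,|s|\},\qquad\|M(b,s)\|_*=|b|+|s|.$$
Write $A_i=A_{M(e_i,0)}$. From here on, constants in this appendix are absolute. By decreasing $c$ in the theorem, we may assume $\delta:=\sqrt\epsilon\le1/300$.

**Lemma 6.** *For every unit $b\in\mathbb R^{n-1}$ there are a unit vector $u_b$ and a number $\lambda_b\in[e^{-8},1]$ such that*
$$|A_iu_b-\lambda_bb_iu_b|\le C\epsilon^{1/6}\qquad\text{for all }i.$$

*Proof.* Take a state $(x,w)$ with $x=M(b,1-\delta)$, and a unit vector $a\perp b$. For a matrix $\beta$, let $\beta'$ be the first $n-1$ entries of its first row, and let $\beta_0=\beta_{2,n}$. If $\langle x,\beta\rangle=1$, then
$$\|\beta\|_*-1\ge\big(|\beta'|-\langle b,\beta'\rangle\big)+\big(|\beta_0|-(1-\delta)\beta_0\big).$$
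Both terms on the right are nonnegative. So if $\|\beta\|_*\le1+t$ with $t\le1$, then
$$|\langle a,\beta'\rangle|\le2\sqrt t,\qquad-t\le\beta_0\le t/\delta. \tag{3}$$

Let $\mu=F_{M(a,1)}(w)$ and $v=M(a,1)-\mu x$, so that $F_v(w)=0$. By (3) with $t=\delta^2$, we have $|\mu|\le3\delta$. We claim that
$$\sigma:=|\nabla F_v(w)|\le C\delta^{1/3}.$$

Assume $\sigma>0$. By (2), on a ball of radius $c\sigma$ about $w$, the field $\Pi\nabla F_v$ is $C$-Lipschitz and has norm at least $\sigma/2$. Hence $\gamma$ exists for $|\eta|\le c\sigma^2/2$, with $|\gamma'|\le2/\sigma$ and $|\gamma''|\le C/\sigma^3$. The function $\phi(\eta)=F(\gamma(\eta))_0$ therefore satisfies $|\phi''|\le C/\sigma^3$.

If $c\sigma^2/2<20\delta$, the claim holds. Otherwise we apply Lemma 5 at three points. Its second constraint reads $\langle a,\beta'\rangle+\beta_0=\mu+\eta$.

- At $\eta=0$, (3) gives $\phi(0)\le\delta$.
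- At $\eta=20\delta$, put $s=\mu+\eta\in[17\delta,23\delta]$. The feasible matrix $M((1-(1-\delta)s)b,s)$ has nuclear norm $1+\delta s$. So (3) applies with $t=25\delta^2$, and $\phi(20\delta)\ge17\delta-10\delta=7\delta$.
- At $\eta=-20\delta$, the feasible matrix $M(b+(\mu+\eta)a,0)$ has nuclear norm at most $1+265\delta^2$. So (3) applies with $t=\delta$, and $\phi(-20\delta)\ge-\delta$.

Consequently
$$4\delta\le\phi(20\delta)+\phi(-20\delta)-2\phi(0)\le C\delta^2/\sigma^3,$$
which proves the claim.

It follows that $|A_{M(a,1)}w|\le C\delta^{1/3}$ for every unit $a\perp b$. Using both $a$ and $-a$ gives the same bound for $A_{M(a,0)}w$ and $A_{M(0,1)}w$. Finally,
$$A_{M(b,0)}w=\lambda(x)w-(1-\delta)A_{M(0,1)}w.$$
Decompose $e_i$ along $b$ and $b^\perp$, and take $u_b=w/|w|$ and $\lambda_b=\lambda(x)$. ∎

### A.4 Counting dimensions

**Lemma 7.** *Let $A_1,\dots,A_k$ be symmetric $p\times p$ matrices and let $\rho>0$. Suppose unit vectors $u_1,\dots,u_m$ and points $\theta_1,\dots,\theta_m\in\mathbb R^k$ satisfy*
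$$\sum_i|A_iu_l-\theta_{l,i}u_l|^2\le\rho^2,\qquad|\theta_l-\theta_{l'}|\ge2\rho\quad(l\ne l').$$
*Then $p\ge m/4$.*

*Proof.* Let $U$ have columns $u_l$. Put $T=(U^\top U)^{1/2}$ and $\Theta_i=\operatorname{diag}(\theta_{l,i})_l$.

We use the commutator inequality of [14]. For symmetric $S$ and $S'$, replacing $S'$ by $(S'^2)^{1/2}$ does not increase the Frobenius norm of $SS'-S'S$. This is immediate entrywise in an eigenbasis of $S'$. Apply it to
$$S=\begin{pmatrix}A_i&0\\0&\Theta_i\end{pmatrix},\qquad S'=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.$$
We get $|\Theta_iT-T\Theta_i|^2\le2|A_iU-U\Theta_i|^2$. Summing over $i$,
$$\sum_{l,l'}T_{ll'}^2|\theta_l-\theta_{l'}|^2\le2m\rho^2.$$
The squared off-diagonal entries of $T$ thus sum to at most $m/2$. Since $|T|^2=m$ and $0\le T_{ll}\le1$, we have $\operatorname{tr}T\ge m/2$. Hence
$$p\ge\operatorname{rank}T\ge(\operatorname{tr}T)^2/|T|^2\ge m/4. \qquad∎$$

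**Lower bound.** By a volume argument, the unit sphere of the first $j+1$ coordinates contains a $\Delta$-separated set of at least $\Delta^{-j}$ points $b$. The corresponding points $\theta_b=\lambda_bb$ are $e^{-8}\Delta$-separated. Take $\Delta=C'\sqrt j\,\epsilon^{1/6}$ and apply Lemmas 6 and 7 with $k=j+1$.

For a sum of identical units, each $A_i$ is block diagonal with identical blocks. Some block of each $u_b$, once normalized, satisfies the hypothesis of Lemma 7. The bound therefore holds for a single unit.

**Upper bound.** Take a symmetric $\sqrt{\epsilon/2}$-net of the unit sphere of $\mathbb R^n$. Let $a_1,\dots,a_p$ be the matrices $uv^\top$ with $u,v$ in the net, so that $p\le(C/\epsilon)^n$. Their convex hull lies in the nuclear norm ball and contains $(1+\epsilon)^{-1}$ times that ball.

Let $F(w)=\sum_lw_l^2a_l$. As in [1, 4], the flow satisfies
$$c_l:=w_l^2=\alpha^2w_{0,l}^2\exp\langle a_l,X^\top\xi\rangle,\qquad\dot\xi=-4\nabla_\xi\Big(\sum_lc_l-\langle y,\xi\rangle\Big).$$
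The function in parentheses is strictly convex and coercive on $\operatorname{range}X$. The flow therefore converges to the interpolating coefficients that minimize
$$\sum_lc_l\log\frac{c_l}{e\,\alpha^2w_{0,l}^2}.$$
Dividing by $\log\alpha^{-2}$ shows that $\sum_lc_l$ tends to its minimum over nonnegative interpolating coefficients. That minimum is at most $(1+\epsilon)\min_{X\beta=y}\|\beta\|_*$. ∎

## B Proof of Theorem 2

Let $\delta=(\epsilon/\Lambda)^C$ for a sufficiently large absolute constant $C$. In Appendices B and C, $O(\cdot)$ hides factors polynomial in $\Lambda$ alone, and "poly" denotes a quantity polynomially bounded in $\Lambda/\delta$. Neither depends on the dataset. Jacobians are denoted by $\partial$.

Sums, products, stacking, substitution and differentiation of programs cost a polynomial increase in size. So do determinants [15]. We nest these operations only a bounded number of times.

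### B.1 The target geometry

Put $\tilde P(z,a)=P(z)+a^2$, $\Sigma=\{\tilde P=1\}$ and $\zeta_0=(0,1)\in\Sigma$. For $\zeta\in\Sigma$, convexity gives $|\zeta|=O(1)$ and $1\le m:=\langle\zeta,\nabla\tilde P\rangle=O(1)$. Define
$$g=\nabla\tilde P/m=\nabla h,\qquad G=\nabla^2\tilde P/m,\qquad\nu^\zeta=\nu-\langle\nu,g\rangle\zeta .$$
The vector $\nu^\zeta$ is tangent to $\Sigma$. For a tangent vector $t$, differentiating $\langle\zeta,g\rangle=1$ gives $\langle\zeta,\partial g\,t\rangle=0$. Therefore
$$\langle\nu,\partial g\,t\rangle=\langle\nu^\zeta,Gt\rangle. \tag{4}$$
In words, $\nu^\zeta$ is the gradient of $\langle\nu,g\rangle$ on $\Sigma$ in the metric $G$.

Let $\Psi=h^2/2$. Then $\nabla\Psi(s\zeta)=sg(\zeta)$ for $s>0$, and
$$\langle\nu,\nabla^2\Psi\,\nu\rangle=\langle\nu,g\rangle^2+\langle\nu^\zeta,G\nu^\zeta\rangle.$$
Thus $\nabla^2\Psi$ and its inverse are $O(1)$ away from the origin.

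**Lemma 8.** *There is a polynomial map $\Theta$ with a program of size poly such that $\Theta(\zeta_0)=0$ and*
$$\partial\Theta^\top\partial\Theta=G+O(\delta)\quad\text{on }\Sigma.$$
*Its derivatives of order at most four are bounded by poly within distance $1/\mathrm{poly}$ of $\Sigma$.*

*Proof.* We use Nash's spirals [16]. To keep the program small, we replace a partition of unity by polynomially many shifted grids.

Truncating the binomial series for $(\nabla^2\tilde P)^{1/2}$ and $m^{-1/2}$ gives a polynomial matrix $B$ with $B^\top B=G+O(\delta)$ on $\Sigma$. It has a program of size poly, and its derivatives of any fixed order are $O(1)$ near $\Sigma$.

Let $T=\lceil1/\delta\rceil$ and $I_t=[(t-1)/T,t/T]+\mathbb Z$ for $1\le t\le T$. Choose smooth 1-periodic functions $s_t$ and $\chi_t$, with $j$th derivatives $O(T^j)$ for $j\le 5$, such that:

- $|s_t|\le1$, and $s_t'=1$ outside $I_t$;
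- $0\le\chi_t\le1$, with $\chi_t=0$ on $I_t$ and $\chi_t=1$ at distance at least $1/T$ from $I_t$.

Applying $s_t$ coordinatewise, set
$$a_t(\zeta)=\prod_i\chi_t(T\zeta_i),\qquad\varphi_t(\zeta)=T^{-1}B(\zeta)\,s_t(T\zeta).$$
For each $\zeta$, we have $a_t(\zeta)=1$ for all but at most $3(d+1)$ indices $t$. Wherever $a_t\ne0$, we have $\partial\varphi_t=B+O(\delta)$.

With $K=T^3$, let $\Theta$ have the components
$$\frac{a_t}{K\sqrt T}\big(\cos K\varphi_{t,i},\ \sin K\varphi_{t,i}\big),\qquad t\le T,\quad i\le d+1.$$
The cross terms cancel, so
$$\partial\Theta^\top\partial\Theta=\frac1T\sum_t\Big(a_t^2\,\partial\varphi_t^\top\partial\varphi_t+\frac{d+1}{K^2}\nabla a_t\nabla a_t^\top\Big)=G+O(\delta).$$

The non-polynomial ingredients are univariate functions, used on intervals of length poly, with $C^5$ norms bounded by poly. By Jackson's theorem, each can be approximated in $C^4$, to any inverse-polynomial accuracy, by a polynomial of degree poly. Make these replacements and subtract the value at $\zeta_0$. ∎

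### B.2 The network

Define $p$ and $\Phi$ by
$$\Phi(\zeta)=(\delta(\zeta-\zeta_0),\Theta(\zeta))\in\mathbb R^{p-1}.$$
For $q=(q_1,q_2)$, write $\zeta(q)=\zeta_0+q_1/\delta$. The manifold $\mathcal M=\Phi(\Sigma)$ contains $0$ and is the zero set of
$$\mathcal C(q)=\big(\tilde P(\zeta(q))-1,\ q_2-\Theta(\zeta(q))\big).$$
The Jacobian $\partial\mathcal C$ is block triangular, and $|\nabla\tilde P|\ge1/|\zeta|$ on $\Sigma$. So near $\mathcal M$ it has full row rank, with singular values between $1/\mathrm{poly}$ and poly. Here and below, "near" means within distance $1/\mathrm{poly}$.

Let the columns of $E$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^p$. For an even $D$ and a polynomial $f:\mathbb R^{p-1}\to\mathbb R^{d+1}$, both chosen below, set
$$r=\frac{|w|}{\sqrt p},\qquad\pi=\frac{w^2}{|w|^2},\qquad q=\frac{D\sqrt p}{2}E^\top\pi,\qquad\tilde F(w)=r^Df(q),$$
where $w^2$ is the entrywise square. The network $F$ consists of the first $d$ outputs of $\tilde F$. We pad vectors in $\mathbb R^d$, such as $\nu$, with a final zero, and write $f_\nu=\langle\nu,f\rangle$.

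Put $\sigma=D\log r$ and $d\tau=D^2r^{D-2}dt/p$. By the chain rule, gradient flow becomes
$$\sigma'=f_\nu(q),\qquad q'=\Gamma(q)\nabla f_\nu(q), \tag{5}$$
where
$$\Gamma=pE^\top(\operatorname{diag}\pi-\pi\pi^\top)E=I+\frac{2\sqrt p}{D}E^\top\operatorname{diag}(Eq)E-\frac{4}{D^2}qq^\top.$$
For all $D$ above a polynomial threshold, $\Gamma=I+O(\delta)$ near $\mathcal M$, with bounded derivatives. The bounds that follow are uniform over such $D$.

**Making $\mathcal M$ exactly invariant.** Let $Y=\partial\mathcal C\,\Gamma\,\partial\mathcal C^\top$. Near $\mathcal M$, its eigenvalues lie in $[1/\ell,\ell]$ for some $\ell=\mathrm{poly}$. Define the polynomials
$$W=I-(I-Y/\ell)^J,\qquad\Delta=\det W,\qquad Y^\sharp=\frac1\ell\sum_{j<J}(I-Y/\ell)^j\operatorname{adj}W .$$
They satisfy $YY^\sharp=\Delta I$ identically. For a suitable $J=\mathrm{poly}$, the function $\Delta$ is within $\delta$ of $1$ in $C^3$ near $\mathcal M$.

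Multiply $\nabla\tilde P$ by a truncated geometric series for $1/m$. This gives a polynomial $\hat g$ that is within $O(\delta)$ of $g$ in $C^1(\Sigma)$. Regard it as a function of $q$. For each output coordinate $i$, put
$$\xi_i=\Delta\nabla\hat g_i+2\hat g_i\nabla\Delta,\qquad f_i^0=\Delta^2\hat g_i-\langle\mathcal C,\,Y^\sharp\,\partial\mathcal C\,\Gamma\xi_i\rangle.$$
Since $\nabla(\Delta^2\hat g_i)=\Delta\xi_i$, on $\mathcal M$ we have
$$\partial\mathcal C\,\Gamma\nabla f_i^0=(\Delta I-YY^\sharp)\,\partial\mathcal C\,\Gamma\xi_i=0. \tag{6}$$
The $C^2$ norm of $f^0$ near $\mathcal M$ is at most poly. Finally, set
$$f=(1-H|\mathcal C|^2)f^0,$$
with $H=\mathrm{poly}$ chosen in Appendix C. The extra factor changes neither the values nor the first derivatives on $\mathcal M$. By (6), the flow (5) preserves $\mathcal M$ for every dataset.

**Size.** The polynomial $f$ has a program of size poly, in which $D$ enters only through the coefficients. We can thus choose $D=\mathrm{poly}$ large enough to pad this program to $D/2$ layers. Multiply each layer by $r^2$. Its entries become linear combinations of the $w_i^2$, so it factors into two layers of polynomial width that are linear in $w$. Hence $F$ is a depth-$D$ linear network of size poly.

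At $w=\alpha\mathbf 1$ we have $r=\alpha$ and $q=0$. Since $\nabla P(0)=0$, this gives $F(\alpha\mathbf 1)=0$.

### B.3 The dynamics

Suppose $q=\Phi(\zeta)\in\mathcal M$. Since $\Gamma\nabla f_\nu$ is tangent to $\mathcal M$, the velocity $\zeta'$ is the gradient of $f_\nu\circ\Phi$ on $\Sigma$ in the metric
$$\partial\Phi^\top\Gamma^{-1}\partial\Phi=G+O(\delta).$$
Also $f\circ\Phi=g+O(\delta)$ in $C^1(\Sigma)$. By (4),
$$\zeta'=\nu^\zeta+O(\delta|\nu|),\qquad\sigma'=\langle\nu,g\rangle+O(\delta|\nu|).$$
Set $z=e^\sigma\zeta\in\mathbb R^{d+1}$ and $ds=e^\sigma d\tau$. Then
$$\frac{dz}{ds}=\nu+O(\delta|\nu|),\qquad\frac d{ds}\big(\tilde F-\nabla\Psi(z)\big)=O(\delta|\nu|),\qquad\frac{dL}{ds}\le-\frac{|\nu|^2}{O(1)}. \tag{7}$$
This is an approximate mirror flow. It remains to show that its errors do not accumulate, however ill-conditioned $X$ is.

**Lemma 9.** *Suppose $w(0)\neq0$, $q(0)\in\mathcal M$ and $L(w(0))\le L(0)$. Let $\beta^\circ\in\mathbb R^{d+1}$ minimize $\Psi^*(\beta)-\langle z(0),\beta\rangle$ subject to $X\beta_{1:d}=y$. Suppose $\rho>0$ satisfies*
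$$|\nabla\Psi(z(0))-\beta^\circ|=O(\rho),\qquad|F(w(0))-\nabla\Psi(z(0))_{1:d}|=O(\delta\rho).$$
*Then the flow converges to an interpolating $w^\infty\ne0$, and $|F(w^\infty)-\beta^\circ_{1:d}|=O(\sqrt\delta\rho)$.*

*Proof.* By (7), the loss is strictly below $L(0)$ at all positive times. So $F(w)$, and hence $r$, is eventually bounded away from zero. Thus $s\to\infty$.

Let $z^\circ=\nabla\Psi^*(\beta^\circ)$. By optimality, $z^\circ-z(0)$ lies in the row space of $X$. Define
$$\hat e=\nabla\Psi(z)-\beta^\circ,\qquad e=F(w)-\beta^\circ_{1:d},\qquad\mathcal L(s)=\int_0^s|\nu|.$$
Then $\nu=-X^\top Xe$, and (7) gives
$$e=\hat e_{1:d}+O(\delta(\rho+\mathcal L)). \tag{8}$$

Consider the time interval on which $\mathcal L\le\rho/\sqrt\delta$. The Bregman divergence
$$U=\Psi(z)-\Psi(z^\circ)-\langle\beta^\circ,z-z^\circ\rangle$$
is comparable to $|\hat e|^2$. Since $\langle e,\nu\rangle\le0$,
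$$\frac{dU}{ds}=\Big\langle\hat e,\frac{dz}{ds}\Big\rangle\le O(\sqrt\delta\rho+\delta|\hat e|)\,|\nu|.$$
Integrating gives $|\hat e|=O(\rho)$. Hence $|e|\le\rho_1$ on this interval, for some $\rho_1=O(\rho)$.

We now bound $\mathcal L$ using the smallest gradient on each level set, an idea taken from [17]. Diagonalize $X^\top X$, with eigenvalues $\mu_i$, so that $2L=\sum_i\mu_ie_i^2$. At each time with $L>0$, some $i$ satisfies $\mu_ie_i^2\ge2L/d$. For that $i$,
$$L\le d\mu_i\rho_1^2/2,\qquad|\nu|^2\ge2\mu_iL/d.$$
The last inequality in (7) therefore yields
$$\mathcal L\le O(1)\int\frac{-dL}{|\nu|}\le O(1)\sum_{i:\mu_i>0}\int_0^{d\mu_i\rho_1^2/2}\sqrt{\frac{d}{2\mu_iu}}\,du\le O(1)\,d^2\rho_1=O(\rho).$$
The eigenvalues have cancelled. For our choice of $\delta$, this bound is strictly smaller than $\rho/\sqrt\delta$, so it holds for all time.

It follows that $z$ and $w$ converge and that $\nu\to0$. The limit satisfies $Xe=0$. By (7), the limit of $z-z^\circ$ is within $O(\delta\rho)$ of the row space of $X$. By (8), the limit of $\hat e$ is within $O(\delta\rho)$ of the orthogonal complement of that space. Since both vectors are $O(\rho)$,
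$$|\hat e|^2\le O(1)\,\langle z-z^\circ,\hat e\rangle=O(\delta\rho^2).$$
Applying (8) once more proves the lemma. ∎

For $w(0)=\alpha\mathbf 1$, we have $z(0)=\nabla\Psi(z(0))=(0,\alpha^D)$ and $F(w(0))=0$. Minimizing $\Psi^*(\beta)-\langle z(0),\beta\rangle$ over the last coordinate leaves $\alpha^{2D}Q(\beta_{1:d}/\alpha^D)$, up to a constant. Hence $\beta^\circ_{1:d}=\beta_\alpha^Q$.

Comparing $\beta^\circ$ with the feasible point $(\beta_\alpha^Q,\alpha^D)$, and using the Hessian bounds on $\Psi$, shows that we may take $\rho=|\beta_\alpha^Q|$. Lemma 9 now gives Theorem 2. ∎

## C Proof of Theorem 3

We first show that $(F,w_0)$ is $\epsilon$-accurate on every dataset whenever $|q(w_0)|\le H^{-3}$. Until the last paragraph, quantities denoted by poly do not depend on $H$.

Fix a dataset, and rescale time so that $x=X^\top y$ has unit norm. Let $V=|\mathcal C(q)|^2$. Consider the flow while $V\le H^{-4}$ and $r\le r_0$. In this region, $\nu$ is as close to $x$ as we wish if $r_0$ is small enough, depending on the dataset.

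In the same region, $\operatorname{dist}(q,\mathcal M)\le\mathrm{poly}\cdot\sqrt V$. Indeed, convexity gives $|h(\zeta)-1|\le|\tilde P(\zeta)-1|$, so we can compare $q$ with $\Phi(\zeta/h(\zeta))$. The velocity is
$$q'=(1-HV)\Gamma\nabla f^0_\nu-2Hf^0_\nu\,\Gamma\,\partial\mathcal C^\top\mathcal C. \tag{9}$$
It differs from the velocity at the nearest point of $\mathcal M$ by at most $\mathrm{poly}/H$.

**The prediction grows.** On $\mathcal M$, equation (4) gives
$$(f_x^0)'=\langle x^\zeta,Gx^\zeta\rangle+O(\delta),\qquad f_x^0=\langle x,g\rangle+O(\delta).$$
When $|\langle x,g\rangle||\zeta|\le1/2$, we have $|x^\zeta|\ge1/2$. So for large $H$ there is a number $c=1/O(1)$ such that, throughout the region, $(f_x^0)'\ge c$ whenever $|f_x^0|\le c$. Initially $|f_x^0|\le\mathrm{poly}\cdot H^{-3}$. For small $r_0$, it follows that
$$f_x^0,\ f_\nu^0\ \ge\ c\min\{\tau,1\}-H^{-2}. \tag{10}$$

**The manifold attracts.** By (6), $|\partial\mathcal C\,\Gamma\nabla f_\nu^0|\le\mathrm{poly}\cdot\sqrt V$. Combining (9) and (10),
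$$V'\le\mathrm{poly}\cdot V-4Hf_\nu^0\langle\mathcal C,Y\mathcal C\rangle\le\Big(\ell_1-\frac H{\ell_1}\min\{\tau,1\}\Big)V$$
for some $\ell_1=\mathrm{poly}$ with $\ell_1\ge 1$. Choose a sufficiently large polynomial $H\ge2\ell_1^3$. Then $V\le2V(0)<H^{-4}$ throughout, and $V$ decays exponentially for $\tau\ge1$.

The rate $\sigma'$ is bounded, and it is at least $c/2$ for $\tau\ge1$. So the flow reaches $r=r_0$, at a time $\tau$ that tends to infinity as $\alpha\to0$. Every limit point $\bar w$ of these exit states therefore satisfies
$$q(\bar w)\in\mathcal M,\qquad r(\bar w)=r_0,\qquad F_x(\bar w)\ge cr_0^D/2.$$
For small $r_0$, this implies $L(\bar w)<L(0)$.

**The remaining trajectory.** Let $R_{\min}=\min_{X\beta=y}R(\beta)$. Lemma 9 applies from $\bar w$ with $\rho=R_{\min}+r_0^D$. The norm $h^*$ dual to $h$ satisfies $h^*(\beta,b)\ge h^*(\beta,0)=R(\beta)$, and $\Psi^*=(h^*)^2/2$. Hence $R(\beta^\circ_{1:d})\to R_{\min}$ as $r_0\to0$, uniformly in $\bar w$. For small $r_0$, the flow from $\bar w$ thus converges to an interpolant of norm at most $(1+\epsilon/2)R_{\min}$.

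The computation behind (7) holds for every vector $\nu$, so $\partial F$ is surjective at this limit. Near it, $|\nabla L|^2\ge c'L$ for some $c'>0$ depending on the dataset. Any trajectory that comes sufficiently close has remaining length at most $2\sqrt{L/c'}$, and so converges to a nearby interpolant. By continuous dependence over finite times, this applies to all trajectories starting near $\bar w$. Since $\bar w$ was an arbitrary limit point, $(F,w_0)$ is $\epsilon$-accurate.

**Widening.** The network depends on $w$ only through the squares $w_i^2$. Replace each square by $|w^{(i)}|^2/k$, where $w^{(i)}\in\mathbb R^k$. The result is again a depth-$D$ linear network. The quantities $|w^{(i)}|/\sqrt k$ follow the original flow, slowed by a factor $k$, so Theorem 2 continues to hold.

Under a standard Gaussian shape, the variables $|w_0^{(i)}|^2$ are $\chi^2_k$. Take $k$ to be a sufficiently large polynomial in $H$, $D$, $p$ and $\Lambda$. The $\chi^2$ tail bound and a union bound then give $|q(w_0)|\le H^{-3}$ with probability at least $1-e^{-\Lambda}$. This event does not depend on the dataset, and the size of the network remains $\mathrm{poly}(\Lambda/\epsilon)$. ∎
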